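# Block Sorting Makes a Positive Markov Source Piecewise Memoryless in Total Variation After Few Erasures

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Burrows–Wheeler transform (BWT) of a source with memory is commonly treated as a piecewise stationary memoryless sequence. This model has been justified in normalized divergence. It fails in total variation, because almost no sequence is a valid BWT output. We show that a few erasures remove the obstruction. Consider the cyclic BWT of $n$ symbols from a fixed stationary finite-alphabet Markov source of finite order with positive transition probabilities. After the two end symbols and polylogarithmically many random symbols are erased, the output is within vanishing total variation distance of a copy in which every context segment has been uniformly shuffled. With $c\log n$ random erasures, for small $c$, the distance tends to one. Moreover, if $m_n/\sqrt n\to\infty$, then outside a deterministic, source-dependent set of at most $m_n$ positions the output is within vanishing total variation distance of a piecewise stationary memoryless sequence. Unless the source is memoryless, no deterministic set of $O(\sqrt n)$ positions suffices.**

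***Index Terms*—Block sorting, Burrows–Wheeler transform (BWT), Markov source, noise sensitivity, piecewise stationary memoryless source, total variation.**

## I. Introduction

Since its introduction in [3], the Burrows–Wheeler transform has served to reduce problems about sources with memory to problems about memoryless sources. The transform gathers symbols that share a context, and the algorithm that follows treats each group as independent and identically distributed (i.i.d.). The universal codes of Effros, Visweswariah, Kulkarni, and Verdú [7] and the entropy estimator of Cai, Kulkarni, and Verdú [4] rest on this picture. This paper asks how far the picture is literally true.

It is shown in [7], [14] that the divergence between the output and a piecewise i.i.d. sequence is $o(n)$. Recently, Garivier [8] observed that a transformed Markov type class occupies a fraction of a piecewise exchangeable class that is given by a count of spanning trees. He deduced bounds on the entropy deficiency of bits extracted from the output. Such comparisons control coding rates and rare events, but they do not give the distribution of a general statistic of the output. In fact, the two models are asymptotically singular. A test that attempts to invert the transform always succeeds on the true output and almost never on the model.

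We prove that this test, and every other test, fails once a few symbols are hidden. The results concern Markov sources with positive transition probabilities.

- Polylogarithmically many random erasures, together with the two end symbols, make the output piecewise *exchangeable* in total variation. Order $\log n$ random erasures are necessary (Theorem 1).
- Any number of suitably placed erasures of order larger than $\sqrt n$ makes the output piecewise *i.i.d.* in total variation. If the source has memory, order $\sqrt n$ is not enough (Theorem 2).

Thus any limit theorem or error probability for the idealized model carries over to the retained output symbols, with no continuity assumption on the statistic.

The link between block sorting and the Gessel–Reutenauer bijection [9] is due to [5]. Under this link, a typical valid output is a word whose standard permutation is a single cycle. Cycles of random standard permutations, or equivalently of riffle shuffles, are studied in [6], [11], [12]. Here we need the *joint* behavior of two such permutations whose words differ in very few places, on an event of probability of order $1/n$. This is a question of noise sensitivity in the spirit of [2]. Noise sensitivity of cycle events under random walks on the symmetric group is treated in [1]. Our cancellation arguments adapt the classical device of exchanging the tails of two paths [10].

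Throughout, $\chi$ is a finite ordered alphabet with least letter $a_-$ and greatest letter $a_+\ne a_-$. The source $(Z_t)$ is stationary and Markov of order $d\ge1$, with

$$q(a|s)\ge\beta>0,\qquad a\in\chi,\ s\in\chi^d .$$

Tree sources with positive probabilities are included. We put $\rho=1-\beta$. Pasts and states are written with the most recent letter first and are ordered lexicographically. The law of the infinite past is $\mu$. Constants $c,C>0$ depend only on the source unless indicated otherwise, and may change from line to line. For a word $y$ and a set $D$ of positions, $y^D$ is $y$ with the symbols in $D$ replaced by an erasure sign. The total variation distance between the laws of two random objects is $d_{\rm TV}$.

Section II sets up the transform and a reference distribution. Section III proves the two theorems, and Section IV returns to entropy estimation. Regularity estimates are proved in the Appendix.

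## II. Block Sorting and Necklaces

### A. The Transform

Write $Z_1,\dots,Z_n$ around a circle, so that every position has a periodic past. Sort the positions by their pasts and output their letters in that order. The result $B$ is the BWT of the reversed input without an end marker, as used in [4].

Output positions are called *rows*. The rows whose past begins with the state $s$ form the *segment* $I_s$. The *type* is the list of segments together with the letter counts in each. Let $B^*$ be obtained from $B$ by an independent uniform shuffle of each segment.

These notions extend to every $y\in\chi^n$. With pairs ordered lexicographically, put

$$\Psi_a(i)=\#\{l:(y_l,l)\le(a,i)\},\qquad \pi(i)=\Psi_{y_i}(i). \tag{1}$$

Each $\Psi_a$ is nondecreasing and 1-Lipschitz on $\{0,\dots,n\}$, and $\pi$ is a permutation of the rows. The past of row $i$ is $\omega_i=(y_{\pi^{-1}(i)},y_{\pi^{-2}(i)},\dots)$. A *path* is a sequence $i,\pi(i),\pi^2(i),\dots$ of distinct rows. A *necklace* is the rotation class of a word that is not a proper power. A necklace $w$ has $|w|$ distinct pasts.

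We use the following theorem [9], [5]. *The pasts satisfy $\omega_1\le\dots\le\omega_n$, and each cycle of $\pi$ spells a necklace. The resulting map $y\mapsto\mathcal M(y)$ is a bijection from $\chi^n$ onto the multisets of necklaces of total length $n$. Its inverse sorts all positions of the necklaces by their pasts.*

Let $F(y)$ be the number of inputs whose transform is $y$. Then $F(y)=|w|$ if $\mathcal M(y)$ consists of copies of a single necklace $w$, and $F(y)=0$ otherwise.

The segments of an arbitrary $y$ are

$$I_s=(\Psi_s(0),\Psi_s(n)],\qquad \Psi_s=\Psi_{s_1}\circ\dots\circ\Psi_{s_d}. \tag{2}$$

This formula evaluates the maps $\Psi_a$ only at ends of segments. Hence permuting symbols within segments preserves the type.

### B. A Reference Distribution

For a word $x$, let $q(x)$ be the product of its transition probabilities when it is read cyclically. Then $q(x)\le\rho^{|x|}$ and $q(x)\le C\Pr(Z_1^{|x|}=x)$. Extend $q$ multiplicatively to multisets $W$ of necklaces. We write $|W|$ for the total length of $W$ and $\#W$ for its number of members.

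If $P$ is the transition matrix on $\chi^d$, then $\sum_{x\in\chi^\ell}q(x)=\operatorname{tr}P^\ell$. This gives the classical identity and the bound

$$\prod_w\big(1-q(w)z^{|w|}\big)=\det(I-zP),\qquad \sum_{|w|\le\ell}q(w)\le\ln\ell+C. \tag{3}$$

The only zero of the determinant in $|z|\le1$ is a simple zero at $1$. Denote the derivative there by $-\kappa$. The coefficients $\zeta_n$ of $1/\det(I-zP)$ are positive and tend to $1/\kappa$ exponentially fast. Define a probability distribution on $\chi^n$ by

$$Q(y)=\frac{q(\mathcal M(y))}{\zeta_n}=\frac1{\zeta_n}\prod_s\prod_{i\in I_s}q(y_i|s). \tag{4}$$

It is invariant under permutations within segments. For $|W|\le n$, removing $W$ from the multiset shows that

$$Q(W\subset\mathcal M)=q(W)\,\zeta_{n-|W|}/\zeta_n\le Cq(W). \tag{5}$$

*Lemma 1:* We have $\Pr(B=y)\le CnQ(y)$ and

$$\sum_y\big|\Pr(B=y)-F(y)Q(y)/\kappa\big|\to0 .$$

*Proof:* An input $x$ has probability $q(x)\theta(x)$, where $\theta(x)=\mu(s')/P^d(s,s')$. Here $s$ and $s'$ are the states formed by the last and the first $d$ letters of $x$, respectively. Therefore $\Pr(B=y)=\bar\theta(y)\zeta_nF(y)Q(y)$, where $\bar\theta$ is the average of $\theta$ over the rotations of the input. It is bounded away from zero and infinity. By the ergodic theorem, $\bar\theta(B)$ tends in probability to $\sum_{s,s'}\mu(s)\mu(s')=1$. Both claims follow. □

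### C. A Signed Expansion

Define

$$e_j(y)=\sum_{W\subset\mathcal M(y),\ |W|=j}(-1)^{\#W},$$

where $W$ ranges over sets of *distinct* necklaces. Then $\sum_je_jz^j$ is the product of $1-z^{|w|}$ over the distinct necklaces $w$ of $y$. Differentiation at $z=1$ gives

$$F=-\sum_{j=1}^n j\,e_j. \tag{6}$$

If $N_j$ is the number of distinct necklaces of length at most $j$ in $\mathcal M$, then $e_j$ has at most $2^{N_j}$ terms. By (3) and (5),

$$\mathbb E_Q(1+t)^{N_j}\le C_t\,j^t\qquad(t>0). \tag{7}$$

We also need a labeled form of $e_j$. A *configuration* consists of letters $x_1,\dots,x_n$ and a permutation $\sigma$ of the labels $1,\dots,n$ that preserves $\{1,\dots,j\}$. Let $\mathbb P_j$ give it probability proportional to the product of $q$ over the words spelled by the cycles of $\sigma$. Sort the labels by their $\sigma$-pasts, breaking ties by label, and let $Y$ list their letters. A cycle that spells $w^r$ contributes $r$ copies of $w$ to $\mathcal M(Y)$.

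Give each cycle a factor $\epsilon$ and each copy of $w$ a factor $t_w$. The exponential generating function of lettered permutations is then

$$\exp\Big(\epsilon\sum_w\sum_{r\ge1}t_w^r/r\Big)=\prod_w(1-t_w)^{-\epsilon}.$$

Take $\epsilon=-1$ on the first $j$ labels and $\epsilon=1$ on the others. For every function $G$, this gives

$$\mathbb E_Q[e_j(Y)G(Y)]=\frac{\zeta_j\zeta_{n-j}}{\zeta_n}\,\mathbb E_j\big[(-1)^{{\rm cyc}_j(\sigma)}G(Y)\big], \tag{8}$$

where ${\rm cyc}_j$ counts the cycles within $\{1,\dots,j\}$.

Call a quantity *negligible* if it is $O(n^{-K})$ for every $K$, uniformly in $j$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

Taking $\epsilon=1$ on all labels shows that the law of $Y$ under $\mathbb P_j$ has $Q$-density at most $C\prod_w(1+n_w)$, where $n_w$ is the multiplicity of $w$. The second moment of this bound is at most

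$$C\prod_{|w|\le n}\sum_{r\ge0}(1+r)^2q(w)^r\le n^C .$$

By the Cauchy–Schwarz inequality, events that hold w.o.p. under $Q$ also hold w.o.p. under $\mathbb P_j$.

### D. Regularity

The *point* of a past $\omega$ is $\Phi(\omega)=\mu\{\omega'\le\omega\}$, and the point of row $i$ is $\phi_i=\Phi(\omega_i)$. The points of the pasts beginning with a word $x$ fill a closed interval $\mathcal I_x$ of length $\mu(x)\in[\beta^{|x|},\rho^{|x|}]$. Let $\mathcal T$ be the set of endpoints of the intervals $\mathcal I_s$, $s\in\chi^d$.

We have $\Phi(a\omega)=f_a(\Phi(\omega))$, where $f_a$ is continuous with slope $q(a|s)\le\rho$ on $\mathcal I_s$. In particular, $\phi_{\pi(i)}=f_{y_i}(\phi_i)$.

Put $\lambda=\lceil\ln n\rceil$ and $\Lambda=\lambda^2$. The next two lemmas are proved in the Appendix.

*Lemma 2:* a) If $|\Phi(\omega)-\Phi(\omega')|<\beta^{2r}$, then either the two pasts agree in their first $r$ letters, or each is constantly $a_-$ or constantly $a_+$ in positions $r+1,\dots,2r$.

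b) Consider the sets $W$ of necklaces of lengths at most $\ell$ in which two distinct pasts agree in their first $r$ letters. Their total weight $\sum q(W)$ is at most $C\ell^3\rho^{r/4}$.

*Lemma 3:* For every integer $A\ge2$ there is an $A'$ such that the following hold w.o.p. under $Q$.

- **R1)** There are at most $\lambda^2$ cycles, and no necklace longer than $\Lambda$ is repeated.
- **R2)** Rows whose pasts agree in their first $\Lambda$ letters have equal pasts.
- **R3)** For every union $S$ of cycles and every interval $I\subset[0,1]$,
$$\big|\#\{i\in S:\phi_i\in I\}-|S||I|\big|\le\lambda^7\big(1+\sqrt{|S||I|}\big).$$
- **R4)** In any $N$ consecutive rows of a segment $I_s$, each letter $a$ occurs $Nq(a|s)+O(\lambda^7\sqrt N)$ times, and the adjacent pair $aa$ occurs $Nq(a|s)^2+O(\lambda^7\sqrt N)$ times.
- **R5)** Let $L=\lambda^A$, and let $\Gamma$ be a union, fixed in advance, of at most $n$ intervals of total length at most $1/L$. Every path of $L$ rows on a cycle of length at least $2L$ has at most $\lambda^4$ rows whose point lies in $\Gamma$ or within $\lambda^{-A'}$ of an earlier point of the path.
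- **R6)** Every cycle of length at least $n\lambda^{-A}$ contains at least $n\lambda^{-A'}$ disjoint pairs of rows $\{i,i+1\}$ that lie in one segment, carry different letters, and are more than $\Lambda$ steps apart along the cycle in both directions.

## III. Analysis of the Output Distribution

### A. Piecewise Exchangeability

*Theorem 1:* Let the source be stationary and Markov of finite order, with positive transition probabilities. Let $D$ contain rows $1$ and $n$, and every other row independently with probability $k/n$, independently of $B$ and $B^*$. There are constants $c,C>0$ such that, as $n\to\infty$:

a) if $(\ln n)^C\le k\le n$, then $d_{\rm TV}\big(B^D,(B^*)^D\big)\to0$;

b) if $0\le k\le c\ln n$, then $d_{\rm TV}\big(B^D,(B^*)^D\big)\to1$.

Further erasures cannot increase the distance. In part a) we may therefore take $k$ to be a fixed, sufficiently large power of $\lambda$. We also fix

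$$L=\lambda^{20},\qquad J=\lambda^{40},\qquad h=J^{40},\qquad g=hJ^5 .$$

Let $Y\sim Q$, and *mark* each row independently with probability $k/n$. Let $\mathcal G$ be generated by the marks, the type, and the unmarked symbols. By Lemma 1, the task is to evaluate $\mathbb E[F|\mathcal G]$.

We treat the terms of (6) in three ranges. For $j>J$ we show that $\mathbb E[e_j|\mathcal G]$ is negligible. Its second moment is at most $\mathbb E[e_j(Y)e_j(Y')]$, where $Y'$ is a resampled copy of $Y$. We change the sign of a term of $e_j(Y)$ without disturbing the accompanying term of $e_j(Y')$. Two different sign changes are needed, one for $j\ge n/(hL)$ and one for smaller $j$. Unpaired terms on a negligible event do no harm, by (7) and the Cauchy–Schwarz inequality. For $j\le J$ we compute the conditional expectation directly.

### B. Long Terms

*Lemma 4:* For $j\ge n/(hL)$, the norm $\|\mathbb E[e_j|\mathcal G]\|_2$ is negligible.

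*Proof:* Obtain $Y'$ from $Y$ by uniformly permuting the marked symbols in each segment. The squared norm equals $\mathbb E[e_j(Y)e_j(Y')]$. Give each mark an independent fair arrow that points to the preceding or the following row. A marked row and the row to which it points form a *domino*.

Represent each necklace of $Y$ by its first copy in row order. Then $e_j(Y)$ is the sum of $(-1)^{\text{number of cycles in }S}$ over the unions $S$ of first copies with $|S|=j$. Call a domino $\{i,i+1\}$ *usable* for $S$ if

- it lies in $S$ and in one segment, with $Y_i\ne Y_{i+1}$ and $Y'_i=Y'_{i+1}$;
- it meets no other domino;
- no row $\pi^r(i)$ or $\pi^r(i+1)$, $1\le r\le\Lambda$, belongs to any domino.

At the first usable domino, exchange $Y_i$ and $Y_{i+1}$, move the mark to the other row, and reverse its arrow. This preserves $Y'$ and the probability of the entire outcome. It replaces $\pi$ by $\pi\circ(i\ \ i{+}1)$. Hence $S$ remains invariant and its number of cycles changes by one. Since $\pi$ changes only on this domino, the set of usable dominoes is unchanged, and the operation is an involution.

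The cycles through $i$ and $i+1$ are longer than $\Lambda$ both before and after the exchange. So $S$ remains a union of first copies if both words satisfy R1. By a union bound, R1 holds w.o.p. for $Y$ and for all its adjacent transpositions within segments. It remains to show that w.o.p. every $S$ has a usable domino.

By R1, $S$ contains a cycle of length at least $j/\lambda^2$. For each cycle of this length, R6 supplies $n\lambda^{-A'}$ pairs. Let the neighborhood of a pair $\{i,i+1\}$ consist of the rows within distance one of some $\pi^r(i)$ or $\pi^r(i+1)$, $0\le r\le\Lambda$. Each neighborhood meets $O(\Lambda^2)$ others, so we can select $cn\lambda^{-A'-4}$ disjoint ones.

Independently for each selected pair, with probability at least $k/(4n)$, row $i$ is the only marked row in the neighborhood and points to $i+1$. If $k\ge\lambda^{A'+7}$, then w.o.p. this occurs for at least $\lambda^2$ pairs.

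Also, w.o.p. every segment has at least $ck$ marks, and every letter has frequency at least $\beta/2$ among them. Reveal $Y'_i$ for $\lambda^2$ of the successful pairs in turn. Each equals $Y_{i+1}$ with conditional probability at least $\beta/4$. Hence w.o.p. one of these dominoes is usable. □

### C. Local Resampling

For the remaining terms we resample less. Discard the first few marks, their number being a uniformly random *offset* in $\{0,\dots,g-1\}$. Divide the others into consecutive groups of $g$, ignoring an incomplete last group.

The rows from the first to the last mark of a group form a *cell*. Its *core* consists of the rows strictly between its $h$th and $(g-h+1)$th marks. A cell is *live* if it lies in one segment. In each live cell, for $1\le t\le h$, an independent fair coin decides whether to exchange the symbols at marks $t$ and $g-h+t$.

From now on $Y'$ denotes the result, and primes refer to $Y'$. It has law $Q$, independently of the marks and the offset. Let $\mathcal H\supset\mathcal G$ be generated by the marks, the offset, and the orbit of $Y$ under the exchanges. Then $Y$ and $Y'$ are conditionally i.i.d. given $\mathcal H$, so

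$$\|\mathbb E[e_j|\mathcal G]\|_2^2\le\mathbb E[e_j(Y)e_j(Y')]. \tag{9}$$

We always have $|\Psi'_a-\Psi_a|\le h$. On the core of a live cell, $Y'=Y$, and $\Psi'_a-\Psi_a$ is a constant $\delta$ that depends only on $a$ and that cell. Given everything but the coins, $\delta$ is a translate of a symmetric binomial variable. Its number of trials is the number of the cell's $h$ pairs that contain exactly one $a$. Chernoff bounds and exchangeability show that the following holds w.o.p.

- **R7)** Every interval of $N\ge hn/k$ rows contains between $Nk/(2n)$ and $2Nk/n$ marks, and each of these binomial variables has at least $\beta^2h/2$ trials.

Suppose that $Y$ satisfies R3. The integer $\Psi_a(i)$ lies between the number of points less than $f_a(\phi_i)$ and the number of points at most $f_a(\phi_i)$. Hence at most $h$ points lie strictly between $f_{Y'_i}(\phi_i)$ and $\phi_{\pi'(i)}$. By R3, these two numbers differ by at most $2h/n$. Since $\phi'_{\pi'(i)}=f_{Y'_i}(\phi'_i)$, we get

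$$\max_i|\phi_i-\phi'_i|\le2h/n+\rho\max_i|\phi_i-\phi'_i| .$$

Consequently, using R3 once more, for every outcome of the coins,

$$|\phi_i-\phi'_i|\le\Delta:=\frac{2h}{\beta n},\qquad |\phi'_i-i/n|\le n^{-2/5}. \tag{10}$$

Although the points barely move, the paths of $\pi'$ do not follow those of $\pi$.

*Lemma 5:* Let $\Gamma$ be a union of at most $n^2$ intervals, of total length at most $1/L$. It may depend on everything except the coins. Then w.o.p., under $Q$ or $\mathbb P_j$, every $\pi'$-path of $L$ rows on a cycle of length at least $2L$ has at most $\lambda^7$ rows $i$ with $\phi'_i\in\Gamma$.

*Proof:* Fix $i_1$ and let $i_{t+1}=\pi'(i_t)$. Call step $t$ *fresh* if $i_t$ lies in the core of a live cell that contains none of $i_1,\dots,i_{t-1}$.

We first bound the number of other steps. Let $\Gamma_0$ be the union of the $n^{-2/5}$-neighborhood of $\{i/n:i\text{ is in no core}\}$ and the $3g/k$-neighborhood of $\mathcal T$. It depends only on the marks and the offset. By R7, its length is $O(h/g+g/k)\le1/L$, and a cell has at most $2gn/k$ rows. By (10), a step that is not fresh has its point in $\Gamma_0$ or within $3g/k$ of an earlier point. For $k$ large enough, R5 applied to $Y'$ shows that w.o.p. at most $\lambda^4$ of the $L$ steps are not fresh.

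Now fix everything except the coins, and assume R4 and R7. Let $\mathcal F_t$ record the coins of the cells containing $i_1,\dots,i_{t-1}$. It determines $i_t$. At a fresh step, $i_{t+1}=\pi(i_t)+\delta$, where the coins defining $\delta$ are still unrevealed. All possible values of $i_{t+1}$ lie in the segment $I_s$ containing $\pi(i_t)$, because $Y$ and $Y'$ have the same segments.

The law of $\delta$ is unimodal, so it is a mixture of uniform laws on intervals. Their mean reciprocal length equals the largest atom, which is $O(h^{-1/2})$. By R4 and Jensen's inequality, at a fresh step,

$$\Pr(Y_{i_{t+1}}=a\,|\,\mathcal F_t)=q(a|s)+O(\lambda^7h^{-1/4})\le q(a|s)(1+1/\Lambda).$$

Given $\mathcal F_{t-\Lambda}$, the probability that steps $t-\Lambda,\dots,t-1$ are fresh and produce a given past $x\in\chi^\Lambda$ is therefore at most $C\mu(x)$. The probability that they are fresh and that $\mathcal I_x$ meets $\Gamma$ is at most $C(1/L+2n^2\rho^\Lambda)=O(1/L)$.

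Within one residue class of $t$ modulo $\Lambda$, the probability of at least $\lambda^2$ such events is at most

$$\binom L{\lambda^2}(C/L)^{\lambda^2}\le C^{\lambda^2}/(\lambda^2)!\,, \tag{11}$$

which is negligible. So w.o.p. at most $\lambda^4$ of them occur in all. At most $\Lambda(\lambda^4+1)$ times are not preceded by $\Lambda$ fresh steps. A union bound over $i_1$ completes the proof. □

### D. Intermediate Terms

*Lemma 6:* For $J<j\le n/(hL)$, the norm $\|\mathbb E[e_j|\mathcal G]\|_2$ is negligible.

*Proof:* By (8) and (9), it suffices to bound

$$\mathbb E_j\sum_{W\subset\mathcal M(Y'),\ |W|=j}(-1)^{{\rm cyc}_j(\sigma)+\#W}. \tag{12}$$

We attach the marks to labels, which does not change their law on the rows. We index the coins by the numbers of the cell and the pair. We identify each label with its row and write $\preceq$ for the row order.

*1) Switches.* Let $T=\lfloor j/\lambda^3\rfloor$. For $t\le T$, *junction* $t$ is the pair of labels $u=2t-1$ and $v=2t$. Its *strands* consist of the labels $\sigma^ru$ and $\sigma^rv$, $0\le r\le\Lambda$. The junction is *active* if

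i) no label $\sigma^ru$ or $\sigma^rv$ with $0<|r|\le\Lambda$ lies in $\{1,\dots,2T\}$;

ii) $u$ and $v$ have the same state;

iii) its strands carry no mark.

To *switch* an active junction, replace $\sigma$ by $(u\ v)\circ\sigma$. By ii), every label keeps its state, so the probability is preserved. The number ${\rm cyc}_j$ changes by one.

Call the first $\Lambda$ letters of a past its *head*. The labels $u$ and $v$ exchange heads, and heads can change only on

$$K=\{\sigma^ru,\ \sigma^rv:0\le r<\Lambda\}.$$

The switch only reconnects stretches of $\sigma$ that run between labels in $\{1,\dots,2T\}$. It therefore preserves the set of active junctions, their strands, and the heads on the strands of every other active junction.

Take the intervals $\mathcal I_x$ for all heads $x$ on the strands of an active junction $t$, both before and after its switch. Let $\Gamma_t$ be the closed $2\Delta$-neighborhood of their union. No switch changes $\Gamma_t$. Call the junction *free* for $W$ if $\Gamma_t$ contains no point of $W$. For fixed $W$, switching the first free junction is a sign-reversing involution.

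*2) A free switch preserves $W$.* Assume that R2 and R3 hold before and after the switch, and that $W\subset\mathcal M(Y')$ before it. By R2, rows are ordered by head and then by label. Thus the labels outside $K$ keep their relative order. Since $K$ is unmarked and all states are preserved, every label $l$ keeps its resampled letter $x'_l$.

Let $\pi'(\alpha)=\gamma$ be a step on a cycle that spells a member of $W$. By (1), this relation is equivalent to

$$\sum_l\Big(\mathbf 1\{(x'_l,l)\preceq(x'_\alpha,\alpha)\}-\mathbf 1\{l\preceq\gamma\}\Big)=0. \tag{13}$$

By (10) and freeness, neither $\alpha$ nor $\gamma$ lies on the strands. Hence the terms with $l\notin K$ are unchanged by the switch.

The numbers $\phi_\gamma$ and $f_{x'_\alpha}(\phi_\alpha)$ are both within $\Delta$ of $\phi'_\gamma$, which is a point of $W$. The switch moves each by at most $\rho^\Lambda<\Delta$. So before and after the switch, both lie strictly on the same side as that point of every interval $\mathcal I_x$ used to define $\Gamma_t$.

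For $l\in K$ we have $x'_l=x_l$ and $\phi_{\sigma l}=f_{x_l}(\phi_l)$. By monotonicity, the first indicator in (13) therefore equals $\mathbf 1\{\sigma l\preceq\gamma\}$. In both configurations, the sum over $K$ telescopes to

$$\mathbf 1\{\sigma^\Lambda u\preceq\gamma\}+\mathbf 1\{\sigma^\Lambda v\preceq\gamma\}-\mathbf 1\{u\preceq\gamma\}-\mathbf 1\{v\preceq\gamma\}.$$

The switch fixes the first two indicators and exchanges the last two. So (13) persists, and $W\subset\mathcal M(Y')$ after the switch.

W.o.p., R2 and R3 hold for the configuration and for each of its at most $T$ switches. Thus (12) is negligible, provided that w.o.p. every $W$ in the sum has a free junction.

*3) Free junctions exist.* The law $\mathbb P_j$ is invariant under relabeling of $\{1,\dots,j\}$. We may therefore fix the lettered cycles and place the labels $1,\dots,2T$ at random. By R1, a junction fails i) with probability $O((\Lambda T+\lambda^4)/j)=o(1)$. It satisfies ii) with probability at least $|\chi|^{-d}-o(1)$.

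Moving one label, or exchanging two, changes the number of junctions satisfying i) and ii) by $O(1)$. By Azuma's inequality, this number is w.o.p. at least $cT$. The strands of these junctions are disjoint, so iii) holds for them independently, each with probability $1-o(1)$. Hence w.o.p. at least $cT$ junctions are active.

Next, suppose that a number $\xi$ lies in $\Gamma_t$. Then a label on the strands of $t$ has its point within $3\Delta$ of $\xi$, either in the given configuration or in the one with all active junctions switched. Both configurations have law $\mathbb P_j$. Apply R3 in each to the necklaces carried by $\{1,\dots,j\}$. Since $j\Delta\le1$, w.o.p. every $\xi$ lies in $O(\lambda^7)$ of the sets $\Gamma_t$.

Finally, $\Gamma=\bigcup_t\Gamma_t$ does not depend on the coins, and its length is $O(T\Lambda\Delta)\le1/L$. By Lemma 5 and R1 for $Y'$, w.o.p. every $W$ in (12) has at most $2L\lambda^2+2\lambda^7j/L$ points in $\Gamma$. The first term accounts for the cycles shorter than $2L$. The number of active junctions that are not free is therefore

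$$O(\lambda^{29}+j\lambda^{-6})=o(T).\qquad\square$$

### E. Short Terms

The one-letter necklaces $a_-$ and $a_+$ are exceptional. They occur exactly when $Y_1=a_-$ and $Y_n=a_+$, respectively. Write $q_\pm=q(a_\pm|a_\pm^d)$ for their weights, and put

$$F_J=-\sum_{j\le J}je_j,\qquad R=\frac{\kappa\,\mathbf 1\{Y_1\ne a_-,\ Y_n\ne a_+\}}{(1-q_-)(1-q_+)} .$$

*Lemma 7:* $\mathbb E\big|\mathbb E[F_J|\mathcal H]-R\big|\to0$.

*Proof:* Let $W$ range over the sets of necklaces with $|W|\le J$ that contain neither $a_-$ nor $a_+$. Their total weight is $O(J)$ by (3). Put $p_W=\Pr(W\subset\mathcal M(Y)\,|\,\mathcal H)$. This is also the probability, over the coins alone, that $W\subset\mathcal M(Y')$. We claim that

$$\sum_W\mathbb E|p_W-q(W)|=O(J^{-2}). \tag{14}$$

*1) Placing the points.* Choose $r=O(\ln\lambda)$ with $r\ge d$ and $\rho^{r/4}\le J^{-5}$. Take $k$ so large that $10g/k\le\beta^{2r}$. Call $W$ *separated* if its points are at least $\beta^{2r}$ from one another and from $\mathcal T$.

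A past whose point is closer than this to $\mathcal T$ is constantly $a_-$ or constantly $a_+$ in positions $d+1,\dots,d+r$. By this observation and Lemma 2a), if $W$ is not separated, then $W\cup\{a_-,a_+\}$ has two distinct pasts that agree in their first $r$ letters. By Lemma 2b) and (5), these $W$ contribute $O(J^{-2})$ to (14).

Let $W$ be separated. Index its pasts as $\omega^t$, write $w_t$ for the next letter, and define $t^+$ by $\omega^{t^+}=w_t\omega^t$. *Window* $t$ consists of the rows within $n^{2/3}$ of $n\Phi(\omega^t)$. Let $\Omega_W$ be the event that R3, R4, and R7 hold and that every window lies in a core. By separation, the corresponding cells are then distinct and live.

A window contains a mark with probability $O(kn^{-1/3})$. If it does not, and R7 holds, the offset puts it in a core with probability at least $1-2h/g$. Thus $\Pr(\Omega_W^c)=O(Jh/g)=O(J^{-4})$.

*2) A fixed-point description.* Work on $\Omega_W$, with only the coins random. Let $m^*_t$ be the number of rows of $Y'$ whose past is less than $\omega^t$. By (10), it is within $2n^{3/5}$ of the center of window $t$. The vector $m^*$ solves

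$$m_{t^+}=\Psi'_{w_t}(m_t)\quad\text{for all }t. \tag{15}$$

Moreover, $W\subset\mathcal M(Y')$ if and only if row $m^*_t+1$ carries $w_t$ for every $t$.

Call a vector $m$ in the windows *minimal* if each necklace of $W$ has an index $t$ for which row $m_t$ does not carry $w_t$. This does not depend on the coins. The vector $m^*$ is minimal, since otherwise some row $m^*_t$ would have past $\omega^t$.

It is also the only minimal solution of (15). Indeed, the maps $\Psi'_a$ are nondecreasing and 1-Lipschitz, so the difference of two solutions is constant around each necklace. If this constant is nonzero, all rows between the two solutions carry the letters $w_t$, and the larger solution is not minimal.

Let $\delta_t$ be the shift of $\Psi_{w_t}$ in window $t$. These shifts are independent. For $m$ in the windows we obtain

$$\Pr(m^*=m)=\mathbf 1\{m\text{ minimal}\}\prod_t\Pr\big(\delta_t=m_{t^+}-\Psi_{w_t}(m_t)\big). \tag{16}$$

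*3) Averaging over boxes.* Tile the lattice of vectors $m$ by boxes of side $h^{1/4}$. Call a box *central* if it contains the value of $m^*$ for some outcome in which all $|\delta_t-\mathbb E\delta_t|\le\lambda\sqrt h$. By Hoeffding's inequality, $m^*$ lies in a central box w.o.p.

Within a central box, each argument in (16) varies by at most $2h^{1/4}$ and stays within $2\lambda\sqrt h$ of the mean. In that range, consecutive binomial probabilities have ratio $1+O(\lambda h^{-1/2})$. So the product in (16) is constant on the box up to a factor $1+O(J\lambda h^{-1/4})$.

A uniform vector in the box has independent coordinates. By R4, up to factors $1+O(J\lambda^7h^{-1/8})$:

- the fraction of vectors that are minimal is $\prod_{w\in W}(1-q(w))$;
- the fraction that are minimal and have $w_t$ in row $m_t+1$ for all $t$ is $\prod_{w\in W}(q(w)-q(w)^2)$.

Here we used $q(w)\le\rho$. The ratio of the two products is $q(W)$. Hence $p_W\ge(1-J^{-3})q(W)$ on $\Omega_W$.

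By (5), $\mathbb Ep_W=q(W)(1+O(e^{-cn}))$. It follows that

$$\mathbb E|p_W-q(W)|\le2\,\mathbb E(q(W)-p_W)^++|\mathbb Ep_W-q(W)|=O(J^{-3})\,q(W),$$

which proves (14).

*4) Summation.* The event that row $1$ or row $n$ is marked is independent of $Y$ and has probability at most $2k/n$. Its contribution vanishes, since $\mathbb E|F_J|=O(J^2)$ by (7). Outside this event, $\mathcal H$ determines $Y_1$ and $Y_n$.

By (14) and (3), up to $o(1)$ in $L^1$, $\mathbb E[F_J|\mathcal H]$ equals minus the derivative at $1$ of the degree-$J$ truncation of

$$\frac{(1-z\mathbf 1\{Y_1=a_-\})(1-z\mathbf 1\{Y_n=a_+\})}{(1-q_-z)(1-q_+z)}\,\det(I-zP).$$

This series has radius of convergence greater than one, and its derivative at $1$ is $-R$. □

### F. Proof of Theorem 1

By (6) and Lemmas 4, 6, and 7, $\mathbb E[F-R\,|\,\mathcal G]\to0$ in $L^1$. Let $D$ consist of the marked rows and rows $1$ and $n$. Let $\mathcal G_0\subset\mathcal G$ be generated by the type and $Y^D$.

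W.o.p. all segments are nonempty. Given $\mathcal G_0$, the symbols $Y_1$ and $Y_n$ are then independent uniform draws from the erased symbols of the first and last segments. The frequencies of $a_-$ and $a_+$ in these two collections tend in probability to $q_-$ and $q_+$. Hence $\mathbb E[R|\mathcal G_0]\to\kappa$, and

$$\mathbb E\big|\mathbb E[F/\kappa\,|\,\mathcal G_0]-1\big|\to0 .$$

By Lemma 1, the pairs $(\text{type of }B,\,B^D)$ and $(\text{type of }Y,\,Y^D)$ are at vanishing distance. Since $B^*$ and $Y$ have the same conditional law given the type, we also have

$$d_{\rm TV}(B^*,Y)\to0. \tag{17}$$

Part a) follows from the triangle inequality.

For part b), test whether the erased word has a completion $y$ with $F(y)>0$. The word $B^D$ always passes.

Changing one symbol changes each $\Psi_a$ by at most one. By (2), it moves each end of a segment by at most $d$ rows. By (4), it changes $Q$ by at most a constant factor. Also, $Q(F>0)\le C/n$: necklaces of length $n$ have total weight $O(1/n)$, and proper powers have exponentially small weight. Given $D$, the word $Y^D$ therefore passes with probability at most $C^{|D|}/n$.

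With probability tending to one, $|D|\le2c\ln n+2$. For small $c$ the bound vanishes, and (17) completes the proof. □

### G. Piecewise Independence

Exchangeability is weaker than independence because the segment boundaries fluctuate and depend on the symbols. The next theorem shows that, apart from the erasures of Theorem 1, hiding these fluctuations is all that is required.

Let $U_1,\dots,U_n$ be independent, with $U_i\sim q(\cdot|s)$ when $i/n\in\mathcal I_s$. Either choice may be made at an endpoint.

*Theorem 2:* Let the source be stationary and Markov of finite order, with positive transition probabilities.

a) If $m_n/\sqrt n\to\infty$, there are deterministic sets $D_n$ with $|D_n|\le m_n$ and

$$d_{\rm TV}(B^{D_n},U^{D_n})\to0 .$$

One may take for $D_n$ a guard interval around each point of $n\mathcal T$, together with polylogarithmically many further rows.

b) Suppose that the laws $q(\cdot|s)$ are not all equal. For any deterministic sets with $|D_n|=O(\sqrt n)$, and any random words $V_n\in\chi^n$ with independent coordinates,

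$$\liminf_{n\to\infty}d_{\rm TV}(B^{D_n},V_n^{D_n})>0 .$$

*Proof:* a) Choose $\gamma_n=o(\min(m_n,n))$ with $\gamma_n/\sqrt n\to\infty$, and take guard intervals of radius $\gamma_n$. They leave one interval of $n_s$ rows for each state $s$. The state counts have variance $O(n)$. So with probability tending to one, each such interval lies in $I_s$ and $|I_s|-n_s\ge\gamma_n$.

Given such a type, $B^*$ consists on these intervals of independent samples without replacement. The sample for $s$ is drawn from an urn holding the letters of $I_s$.

Generate the source from its initial state and from independent i.i.d. lists, one with law $q(\cdot|s)$ for each $s$. Each new letter is read from the list of the current state. Condition on the initial state, the letter counts read from each list up to time $n$, and the last letter read from each. These data determine the final state, and hence the type.

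By the last-exit description of Euler tours [13], reordering the exits of a walk from each vertex, with the last exits fixed, gives another walk with the same transitions. Thus the other letters read from the lists are in independent uniformly random orders. The first $n_s$ entries of list $s$ are therefore a sample without replacement from the same urn, with at most $d+1$ balls removed. The removed balls are the last exit and the transitions that close the circle.

Removing one ball with letter $a$ multiplies the probability of an ordered sample by

$$\frac{\text{frequency of }a\text{ among the unsampled balls}}{\text{frequency of }a\text{ in the urn}} .$$

This ratio tends to one in probability, because $\gamma_n\to\infty$ and the urn frequencies tend to positive limits. Unconditionally, the list entries are independent with the required laws. So $B^*$ and $U$ are at vanishing distance outside the guard intervals.

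The distance in Theorem 1a) is the average over $D$ of the distances for fixed $D$. We can thus fix sets $D$ of polylogarithmic size for which it vanishes, and add them to the guard intervals.

b) Choose lexicographically consecutive states $s<s'$ and a letter $a$ with $q(a|s)\ne q(a|s')$. Let $\tau$ be the common endpoint of $\mathcal I_s$ and $\mathcal I_{s'}$.

The boundary between $I_s$ and $I_{s'}$ is the number of positions whose state is at most $s$. By the Markov chain central limit theorem, it is asymptotically normal about $n\tau$ on the scale $\sqrt n$. The limiting variance could vanish only if the indicator being summed had the same average around every closed path. It equals one on the loop $a_-^\infty$ and zero on the loop $a_+^\infty$, so the variance is positive.

Let $|D_n|\le K\sqrt n$. At least $\sqrt n$ rows of $(n\tau,\,n\tau+(K+2)\sqrt n]$ are retained. With probability bounded away from zero they all lie in $I_s$, and the same holds for $I_{s'}$.

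In the first case the frequency of $a$ among them is $q(a|s)+o(1)$, and in the second it is $q(a|s')+o(1)$, outside a negligible event. This holds under $Q$ by R3 and Hoeffding's inequality for sampling without replacement, and hence for $B$ by Lemma 1. For independent coordinates, the same frequency has vanishing variance. It cannot keep positive probability near both values. □

## IV. Connections to Entropy Estimation

Theorem 2 applies to every function of the retained symbols at once. Examples are the segment entropies of [4] for any segment length, the maximum of the statistic used there for adaptive segmentation, and the error indicator of any code. Computed on the retained symbols, each has a law within $o(1)$ of its law for $U$, uniformly over the choice of the function.

The authors of [4] proved a mean-square error bound of $O(\log^2n/n)$ for their estimator and suggested that it could be improved. For positive transition probabilities this needs only the elementary Lemma 1.

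*Proposition 1:* Cut $B$ into blocks of length $b\asymp\sqrt n$, and let $\hat H$ be the length-weighted mean of their empirical entropies. If $H$ is the entropy rate of the source, then $\mathbb E(\hat H-H)^2=O(1/n)$.

*Proof:* Only $O(1)$ blocks are incomplete or cross a segment boundary. Hence

$$n\hat H=-\log\Pr(Z_1^n)-\Sigma+O(b).$$

Here $\Sigma$ is the sum, over the other blocks, of $b$ times the divergence of the block's empirical law from the law $q(\cdot|s)$ of its segment. We have $0\le\Sigma\le Cn$.

There are polynomially many choices of the boundaries. For each choice, (4) bounds $Q$ by a constant times a product law. Under that law, the terms of $\Sigma$ are independent. Each is at most $Cb$ times a squared Euclidean error, so by Hoeffding's inequality they have a uniformly bounded exponential moment.

Chernoff's bound and Lemma 1 give $\Sigma\le Cn/b$ w.o.p. Finally, $\mathbb E(\log\Pr(Z_1^n)+nH)^2=O(n)$ by [4, eq. (28)]. □

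The theorems above are asymptotic statements for a fixed source. The exponent $C$ produced by the proof of Theorem 1 is large, and we have not tried to reduce it. The exact erasure threshold between $\log n$ and $(\log n)^C$ remains open. So do the corresponding questions for sources with forbidden transitions or infinite memory.

## Appendix

*Proof of Lemma 2:* a) Suppose that $\omega<\omega'$ differ within their first $r$ letters. Unless the next $r$ letters are all $a_+$ in $\omega$ and all $a_-$ in $\omega'$, some interval $\mathcal I_x$ with $|x|=2r$ lies between the two points.

b) Let the two pasts have least periods $\ell_1\le\ell_2$. Periodic sequences that agree in their first $\ell_1+\ell_2$ letters are equal, so $\ell_2>r/2$.

If the necklaces differ, the first past prescribes at least $r/2$ letters of the second necklace. If they coincide, the necklace agrees in $r$ consecutive places with its own shift by some $t\le\ell_2/2$. Cut the circle at the first of these places. Then at least $\min(r,\ell_2-t)\ge r/4$ letters are determined by earlier ones.

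Since $q(x)\le C\Pr(Z_1^{|x|}=x)$, each prescribed letter costs a factor $\rho$. Summing over the lengths and shifts gives $C\ell^2\rho^{r/4}$. The other members of $W$ contribute a factor of at most $\prod_{|w|\le\ell}(1+q(w))\le C\ell$. □

*Proof of Lemma 3:* **R1 and R2.** By (3),

$$\mathbb E_Q(1+\beta)^{\#\mathcal M}\le C\prod_{|w|\le n}\big(1-(1+\beta)q(w)\big)^{-1}\le n^C .$$

Markov's inequality bounds the number of cycles. By (5), a repeated long necklace has probability at most $C\sum_{\Lambda<|w|\le n}q(w)^2\le C\lambda\rho^\Lambda$. Property R2 follows from (5) and Lemma 2b).

Two observations serve for the remaining properties. First, by (5), a necklace $w$ has expected multiplicity at most $Cq(w)$. Summing over cycle lengths shows that the expected number of paths spelling a word $x$ is at most

$$Cn\Pr(Z_1^{|x|}=x). \tag{18}$$

So w.o.p. no path spells a word from a given set of negligible source probability.

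Second, for the source itself, let $\psi_t$ be the left endpoint of $\mathcal I_x$, where $x=Z_{t-1}\cdots Z_{t-\Lambda}$. It is within $\rho^\Lambda$ of the point of any past beginning with $x$. For an interval $I\subset[0,1]$, we have $\Pr(\psi_t\in I)=|I|+O(\rho^\Lambda)$. By exponential mixing, the pairs $(\psi_t,Z_t)$, for $t\le n$ in one residue class modulo $2\Lambda$, agree w.o.p. with an i.i.d. sequence under a suitable coupling.

**R3.** Apply Bernstein's inequality in each residue class. Take a union bound over $\ell\le n$ and over intervals with endpoints in $n^{-1}\mathbb Z$. W.o.p.,

$$\#\{\Lambda<t\le\ell:\psi_t\in I\}=\ell|I|+O\big(\lambda^4(1+\sqrt{\ell|I|})\big).$$

By (18) and rounding of endpoints, the same estimate holds for the points of every cycle and for every interval. Now sum over at most $\lambda^2$ cycles.

**R4.** The number of letters $a$ in $I_s$ is the number of rows whose past begins with $as$. By R3, their frequency in $I_s$ is $q(a|s)+O(\lambda^7n^{-1/2})$. Given the type, any $N$ consecutive rows of $I_s$ form a sample without replacement. By Azuma's inequality, the letter and pair counts are w.o.p. within $O(\lambda\sqrt N)$ of their means.

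**R5.** Choose $r=O(\ln\lambda)$ with $\rho^r\le L^{-2}$, and then $A'$ with $\lambda^{-A'}<\beta^{2r}$. Extend the path backward by $\Lambda$ rows. By Lemma 2a), the word it spells has one of the following properties at each time $t$ counted in R5:

- $\psi_t$ is within $\rho^\Lambda$ of $\Gamma$;
- the last $r$ letters repeat those before an earlier one of the $L$ times;
- the $r$ letters preceding these are all $a_-$ or all $a_+$.

For the source, given the letters before time $t-\Lambda$, these events have total probability $O(1/L)$. By the bound (11), w.o.p. they occur at no more than $\lambda^4$ times. Now apply (18).

**R6.** By (4), the probability of a bad cycle of length $\ell$ is at most $C$ times its largest probability in the following experiment. The rest of the multiset is fixed, and the cycle spells $Z_1^\ell$.

Divide $[0,1]$ into $2n$ equal bins. At least $n/2$ of them contain no point of the fixed multiset and do not touch $\mathcal T$. Consider $N=\lfloor\ell/(2\Lambda)\rfloor$ pairs $(\psi_t,Z_t)$ from one residue class, coupled with i.i.d. pairs. Each falls in the middle half of a given such bin, with a given letter, with probability at least $\beta/(5n)$.

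The number of these bins whose middle half receives two different letters has mean at least $cN^2/n$. It changes by at most one when one pair is changed. By McDiarmid's inequality, it is w.o.p. at least $cn\lambda^{-2A-4}$. Each such bin contains two adjacent rows of the cycle that lie in one segment and carry different letters.

The points of these two rows are within $1/n$ of each other. Apply R5 with path length $\lambda^{2A+9}$ and empty $\Gamma$, covering the cycle by overlapping paths. It shows that only $O(n\lambda^{-2A-5})$ of the pairs are within $\Lambda$ steps along the cycle. Discard those pairs and increase $A'$ if necessary. □
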